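# High-Power Rates of Gaussian Inputs on the Split-Step Fourier Channel: A Square-Root Law at Strong Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information rate of i.i.d. Gaussian inputs on the split-step Fourier channel with $K$ segments is studied at high power, in the limit of long blocks. A known lower bound levels off at $c+\frac12\log K$, but it is negative when the accumulated dispersion $D$ is large compared with $\sqrt K$. We show that if $\sqrt K\ll D\ll K$ and $K^{11}\le \mathrm{SNR}\le \exp(o(K/D))$, the rate is asymptotic to
$$\frac{\sqrt3\,\zeta(3/2)}{4\pi^{3/2}}\cdot\frac{\sqrt K}{D}$$
nats per sample. We also give upper and lower bounds for every $D$ below a small multiple of $K$. For $K^{11}\le\mathrm{SNR}\le\exp(K^{1/4})$ and large $K$, they have two consequences for Gaussian inputs. The logarithmic law is tight up to an additive constant at fixed $D$, and the best sampling interval in this range of $D$ yields order $K^{1/4}$ nats per second.

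## I. Introduction

Much more is known about the rates that can be reached on a nonlinear dispersive fiber than about those that cannot. In the split-step Fourier (SSF) model, the fiber is replaced by $K$ segments acting on blocks of $L$ samples. The general upper bound for this model is $\log(1+\mathrm{SNR})$ [2], where SNR is the signal-to-noise ratio. It does not depend on the nonlinearity, the dispersion, or $K$.

Keykhosravi, Agrell, and Durisi [1] bounded from below the rate of independent and identically distributed (i.i.d.) Gaussian inputs. Their bounds level off at high power, at a value that grows as $c+\frac12\log K$. Yousefi [3] observed that the Kerr phases become uniformly random at high power, so that the channel acts as a random unitary matrix. He obtained the pre-log $1/(2L)$ for fixed $K$ and $L$. Sefidgaran and Yousefi [4] let $K$ grow as a power of the SNR at fixed $L$. For $K\le\sqrt{\mathrm{SNR}}$, their lower bound is again $\frac12\log K+O(1)$. They also showed that, at fixed $L$ and fixed dispersion per segment, the random matrix tends to a Haar-distributed one as $K\to\infty$.

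These results leave open how the high-power rate depends on the dispersion. Let $D=|\beta_2|Z/\Delta_t^2$, where $\beta_2$ is the dispersion parameter, $Z$ the fiber length, and $\Delta_t$ the sampling interval. The closed-form bounds of [1] follow only the energy that remains in its own sample. When $D\gg\sqrt K$, almost none remains, and the bounds are negative. We ask how much information gets through in that case.

*Contributions:* For i.i.d. Gaussian inputs and $L\to\infty$, we prove that the rate satisfies
$$R\sim\frac{\sqrt3\,\zeta(3/2)}{4\pi^{3/2}}\cdot\frac{\sqrt K}{D}\tag{1}$$
whenever $D/\sqrt K\to\infty$, $\mathrm{SNR}\ge K^{11}$, and $(D/K)\log\mathrm{SNR}\to0$. This is about $0.293\sqrt K/D$ bits per sample. Doubling $K$ therefore multiplies the rate by $\sqrt2$, instead of adding half a bit. For weak dispersion and $K^{11}\le\mathrm{SNR}\le e^{\sqrt K}$, we prove an upper bound that matches the law of [1] up to an additive constant. We know of no earlier converse for that law.

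The results have two limitations. The upper bounds concern Gaussian inputs, not the capacity. They also contain a term $K^{-1/2}\log\mathrm{SNR}$, so they do not cover infinite power at fixed $K$. The lower bounds need no ceiling on the SNR.

The proof shows that, to leading order, all the information is carried by slow fluctuations of the intensity. That conserved quantities govern equilibrium fluctuations is a familiar principle for particle systems [5], and the diffusion of waves in a time-dependent random potential is also well known [6]. The integral that produces $\zeta(3/2)$ is the one in the low-temperature free energy of the Heisenberg chain [7]. To obtain a statement about mutual information, we use Nash's iteration [8], an approximate integration by parts in the spirit of [9], and transport bounds on entropy [10]–[12].

Section II introduces the channel, Section III states and derives the bounds, and Section IV evaluates them for a specific link. The lemmas are proved in the appendices.

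*Notation:* Logarithms are natural and $j^2=-1$. Matrices are set in sans serif, with operator norm $\|\cdot\|$ and Frobenius norm $\|\cdot\|_F$. For vectors, $|a|$ and $u\circ a$ are the entrywise modulus and product, and $\langle a,b\rangle=\operatorname{Re}(a^\dagger b)$. Sample indices are cyclic, and $|l-m|$ is the cyclic distance. We write $\mathrm{Li}_{3/2}(t)=\sum_{i\ge1}t^i/i^{3/2}$, so that $\mathrm{Li}_{3/2}(1)=\zeta(3/2)$. The positive constants $c$ and $C$ may change from line to line. They depend at most on the parameter $\Gamma$ in (3), while $C_q$ may depend on $q$.

## II. Channel Model

### A. The SSF Channel

The model is that of [1]. For $1\le k\le K$,
$$a_k=\mathsf U\,\Phi(a_{k-1})+n_k,\qquad \Phi(a)_l=a_l\,e^{j\gamma|a_l|^2Z/K}.\tag{2}$$
The noise vectors $n_k\sim\mathcal{CN}(0,(P_n/K)\mathsf I_L)$ are independent. The matrix $\mathsf U$ is circulant, with eigenvalue $\exp\big(j\beta_2Z\omega^2/(2K\Delta_t^2)\big)$ at the discrete Fourier frequency $\omega\in(-\pi,\pi]$. It is unitary and symmetric. Define
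$$q=\frac P{P_n},\qquad \Gamma=\gamma ZP_n,\qquad d=\frac DK,\qquad \tau=\frac{\pi^2}{3}Kd^2=\frac{\pi^2D^2}{3K}.\tag{3}$$

Throughout, $\Gamma\ne0$ is fixed, $K\ge6$, $0<d\le d_0$, and $L\ge\max\{L_0,K\}$. Here $d_0$ is a small absolute constant and $L_0$ a large one. A restriction of the same form on $d$ appears in [1, Thm. 3].

For $a_0\sim\mathcal{CN}(0,P\mathsf I_L)$, let $R_L=I(a_0;a_K)/L$. We write $R$ for an arbitrary limit point of $R_L$ as $L\to\infty$.

### B. The Random-Phase Channel

Let $K'=K-2$. Let $\Theta_0,\dots,\Theta_{K'}$ be diagonal matrices whose diagonal entries are independent and uniform on the unit circle. Following [3], [4], consider
$$y=\sqrt q\,\mathsf Mx+z,\qquad \mathsf M=\Theta_{K'}\mathsf U\Theta_{K'-1}\cdots\mathsf U\Theta_0,\tag{4}$$
where $x,z\sim\mathcal{CN}(0,\mathsf I_L)$ and $\mathsf M$ are independent. Put $G_L(q)=I(x;y)/L$, which is nondecreasing in $q$.

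Let $\rho=q/(1+q)$ and $\tilde y=y/\sqrt{1+q}\sim\mathcal{CN}(0,\mathsf I_L)$. Since $\mathsf M^T$ has the law of $\mathsf M$, the pairs $(x,\tilde y)$ and $(\tilde y^*,x^*)$ have the same law. We call this the *input–output symmetry*.

Let $\Lambda$ be the stochastic matrix with entries $|\mathsf U_{lm}|^2$. Averaging over the phases gives
$$\operatorname{Cov}\big(|\tilde y_l|^2,|x_m|^2\big)=\rho\,\mathrm E|\mathsf M_{lm}|^2=\rho\,(\Lambda^{K'})_{lm}.\tag{5}$$
Thus the mean energy spreads as a random walk. For long blocks, $\tau$ is the variance of this walk after $K$ steps (see Appendix A).

## III. Bounds on the Rate of Gaussian Inputs

The results rest on three lemmas. The first passes from (2) to (4), with an error that is uniform in $L$.

**Lemma 1.** If $q\ge K^{11}$, then
$$|R_L-G_L(q)|\le CK^{-2/3}.\tag{6}$$

*Proof:* See Appendix B.

The second lemma limits what can be gained by raising the SNR.

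**Lemma 2.** For every $q>0$,
$$G_L(q)\le\tfrac12\min\{1,C\tau^{-1/2}\}\log(1+q).\tag{7}$$
Moreover, let $q_*=\max\{1,1/\tau\}$. For $q\ge q_0\ge q_*$,
$$G_L(q)-G_L(q_0)\le C\min\{1,\tau^{-1/2}\}\Big(\frac{q_*}{q_0}\Big)^{1/3}+C\frac{\log q}{\sqrt K}.\tag{8}$$

*Proof:* See Appendices C and D.

The third lemma gives the exact asymptotics of (4) at a fixed SNR.

**Lemma 3.** Fix $q>0$. As $\tau\to\infty$, uniformly in $d\le d_0$,
$$\limsup_{L\to\infty}\Big|4\sqrt{\pi\tau}\,G_L(q)-\mathrm{Li}_{3/2}(\rho^2)\Big|\to0.\tag{9}$$

*Proof:* See Appendix E.

We first bound the rate for all values of $\tau$.

**Theorem 1.** Let $d\le d_0$ and $q\ge K^{11}$, and put $\delta=K^{-1/2}\log q$. If $\tau\le1$, then
$$\tfrac12\log\frac1{\tau+1/q}-C\le R\le\tfrac12\log\frac1\tau+C+C\delta.\tag{10}$$
If $\tau\ge1$, then
$$c\tau^{-1/2}-CK^{-2/3}\le R\le C\tau^{-1/2}+C\delta.\tag{11}$$

*Proof:* By Lemma 1, it suffices to bound $G_L(q)$. For the upper bounds, apply (7) at $\min\{q,q_*\}$. If $q>q_*$, add (8) with $q_0=q_*$.

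For the lower bounds, independence of the inputs gives $G_L(q)\ge I(|x_0|^2;|\tilde y_0|^2)$. Both variables are exponential with mean one. By (5) and (17), their covariance is at least $\rho|\mathsf U_{00}|^{2K'}\ge\rho e^{-C\tau}$. Their difference thus has variance at most $C(\tau+1/q)$. The Gaussian maximum-entropy bound now gives the left side of (10). This is essentially the argument of [1].

For $\tau$ above some constant $\tau_1$, the left side of (11) follows from Lemma 3 and $G_L(q)\ge G_L(1)$. For $1\le\tau\le\tau_1$, the covariance is bounded away from zero. By the Cauchy–Schwarz inequality, so is the total variation distance between the joint law and the product of the marginals. Pinsker's inequality then gives $G_L(q)\ge c$. ∎

For large $\tau$, the constant can be identified.

**Theorem 2.** Let $K$, $D$, and $q$ vary so that $\tau\to\infty$, $q\ge K^{11}$, and $d\log q\to0$. Then
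$$R=\frac{\zeta(3/2)+o(1)}{4\sqrt{\pi\tau}},\tag{12}$$
which is (1). The lower bound in (12) holds under the weaker conditions $\tau\to\infty$, $q\ge K^{11}$, and $d\le d_0$.

*Proof:* Since $\tau\le CK$, we have $K\to\infty$, and the error in (6) is $o(\tau^{-1/2})$. Fix $q_0\ge1$. By monotonicity and (8), eventually
$$0\le\sqrt\tau\,\big(G_L(q)-G_L(q_0)\big)\le Cq_0^{-1/3}+Cd\log q.$$
Apply Lemma 3 at $q_0$, and then let $q_0\to\infty$. The lower bound uses only the left inequality. ∎

Faster sampling gives more samples per second, but it also increases $D$. Theorem 1 shows that the best trade-off, up to a constant factor, is at $\tau=1$.

**Corollary 1.** Fix $Z$, $\beta_2$, $\gamma$, and $P_n$. For all large $K$ and $K^{11}\le q\le\exp(K^{1/4})$,
$$\frac{cK^{1/4}}{\sqrt{|\beta_2|Z}}\le\sup_{\Delta_t:\ d\le d_0}\frac R{\Delta_t}\le\frac{CK^{1/4}}{\sqrt{|\beta_2|Z}}.\tag{13}$$

*Proof:* We have $\sqrt{|\beta_2|Z}/\Delta_t=\sqrt D=(3K\tau)^{1/4}/\sqrt\pi$. The main terms of the upper bounds in (10) and (11) remain bounded after multiplication by $\tau^{1/4}$. Also, $\delta\sqrt D\le\sqrt{d_0}\log q\le CK^{1/4}$. For the lower bound, take $\tau=1$ in (11). ∎

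## IV. Numerical Example

Consider the link of [1], with $Z=850$ km and $|\beta_2|=21.7$ ps²/km. For long blocks, the explicit asymptote derived from [1, Thm. 3] equals
$$\tfrac12\log\frac{5e}{6\pi^3\tau},$$
which is positive only for $\tau$ below about $0.073$.

At the sampling interval $\Delta_t=100$ ps used there, $D\approx1.84$ and $\tau\approx11.2/K$. The simulations in [1], with $64\le K\le512$, therefore all have $\tau<1$.

At $\Delta_t=10$ ps, we have $D\approx184$ and $\tau\approx1.12\cdot10^5/K$. The asymptote above is then negative until $K$ exceeds about $1.5\cdot10^6$. The right side of (1) is $0.10$ bit at $K=4096$ and $0.20$ bit at $K=16384$. These figures only evaluate the leading term. We have not computed $d_0$ or the constants in the error terms.

## V. Conclusion

Within the stated ranges of power and step size, the rate of Gaussian inputs is governed by the spread $\tau=\pi^2D^2/(3K)$. It equals $\frac12\log(1/\tau)+O(1)$ for $1/q\le\tau\le1$ and bounded $\delta$, and it is asymptotic to $\zeta(3/2)/(4\sqrt{\pi\tau})$ in the regime of Theorem 2. These statements concern the $K$-segment channel, which need not approximate the nonlinear Schrödinger equation at such powers. The exponent $11$ comes only from Lemma 1 and has not been optimized. Whether the ceiling on the SNR can be removed from the upper bounds remains open.

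## Appendix A: Preliminaries

### A.I. Entropy and Transport

Let $\mathcal W$ denote the quadratic Wasserstein distance, and let $J(u)=\int\|\nabla f\|^2/f$ for a random vector $u$ with density $f$. For random vectors with finite second moments,
$$h(v)-h(u)\le\sqrt{J(u)}\;\mathcal W(u,v).\tag{14}$$
This is the HWI inequality [10] in the limit of a flat reference measure. The functional $J$ is convex in the density and does not increase when an independent vector is added.

Next, let $u$ be centered with nonsingular covariance $\Sigma$. Suppose that a random matrix $\mathsf T$ satisfies $\mathrm E[uf(u)]=\mathrm E[\mathsf T\nabla f(u)]$ for all smooth test functions $f$. Then, for $v\sim\mathcal N(0,\Sigma)$,
$$\mathcal W(u,v)^2\le\|\Sigma\|\,\|\Sigma^{-1}\|^2\,\mathrm E\|\mathsf T-\Sigma\|_F^2.\tag{15}$$
This is [11, Prop. 3.1], applied to $\Sigma^{-1/2}u$ after replacing $\mathsf T$ by $\mathrm E[\mathsf T\mid u]$.

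### A.II. The Impulse Response

Only the moduli of the entries of $\mathsf U$ matter here, so we may take $\beta_2>0$. Let
$$\alpha_m=\frac1{2\pi}\int_{-\pi}^{\pi}e^{jd\omega^2/2}e^{jm\omega}\,\mathrm d\omega.$$
The second derivative of $e^{jd\omega^2/2}$ is $jd+O(d^2)$. Two integrations by parts, and separately Parseval's identity, give
$$\alpha_m=\frac{jd(-1)^m+O(d^2)}{m^2}\quad(m\ne0),\qquad\sum_mm^2|\alpha_m|^2=\frac{\pi^2d^2}3.\tag{16}$$
Since $\mathsf U_{lm}=\sum_i\alpha_{l-m+iL}$, it follows that
$$\begin{gathered}|\mathsf U_{lm}|\le\frac{Cd}{|l-m|^2}\quad(l\ne m),\qquad |\mathsf U_{ll}|^2\ge1-Cd^2\ge\tfrac12,\\ |\mathsf U_{lm}|\ge cd\quad(1\le|l-m|\le40).\end{gathered}\tag{17}$$
The eigenvalues $\lambda_L(\omega)=\sum_m|\mathsf U_{0m}|^2\cos m\omega$ of $\Lambda$ therefore satisfy
$$0\le\lambda_L(\omega)\le1-cd^2\omega^2.\tag{18}$$
As $L\to\infty$, they converge uniformly to $\lambda(\omega)=\sum_m|\alpha_m|^2\cos m\omega$. By (16),
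$$\lambda(\omega)=1-\frac{\pi^2d^2\omega^2}6+O(d^2|\omega|^3).\tag{19}$$

## Appendix B: Proof of Lemma 1

Measure amplitudes in units of $\sqrt{P_n}$ and put $\kappa=\Gamma/K$. Let $b_k=\mathsf U\Phi(a_{k-1})$, so that $b_{k+1}=\mathsf U\Phi(b_k+n_k)$ and $a_K=b_K+n_K$. The vector $b_1$ is a one-to-one function of $a_0$. Both $\Phi$ and $\mathsf U$ preserve i.i.d. circular Gaussian laws [1, Lemma 1]. Hence the entries of $b_k$ are Gaussian with variance at least $q$.

We first couple a single Kerr step to a uniform rotation. Fix $b\in\mathbb C$, and set
$$b_*=K^{5/3},\qquad\epsilon^2=K^{-1}\min\{1,b_*/|b|\}.$$
Split the noise as $n=n'+n''$, with independent Gaussian parts of variances $1/K-\epsilon^2$ and $\epsilon^2$. Put $v=b+n'$ and $\psi=\kappa|v+n''|^2$. The characteristic function of the noncentral chi-squared law gives
$$\big|\mathrm E[e^{jm\psi}\mid v]\big|^2=\frac1{1+m^2\kappa^2\epsilon^4}\exp\Big(-\frac{2m^2\kappa^2\epsilon^2|v|^2}{1+m^2\kappa^2\epsilon^4}\Big).$$
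Let $p(v)$ be the total variation distance between the conditional law of $\psi$ modulo $2\pi$ and the uniform law. Summing over $m\neq0$ and using Parseval's identity,
$$p(v)\le C(|\kappa|\epsilon^2)^{-1/2}\exp(-c\kappa^2\epsilon^2|v|^2).$$

Given $v$, couple $\psi$ to a uniform angle $\vartheta$ so that they differ modulo $2\pi$ with probability $p(v)$. Let $\tilde n$ be $n'$ plus a fresh copy of $n''$. Then $\vartheta$ and $\tilde n\sim\mathcal{CN}(0,1/K)$ are independent, their law does not depend on $b$, and
$$\mathrm E\big|\Phi(b+n)-e^{j\vartheta}(b+\tilde n)\big|^2\le C\epsilon^2+C\,\mathrm E\big[|v|^2p(v)\big].\tag{20}$$

For $|b|<b_*$, the last expectation is at most $2b_*^2$. For $|b|\ge b_*$, we have
$$\kappa^2\epsilon^2|b|^2\ge\Gamma^2|b|^{1/5},\qquad(|\kappa|\epsilon^2)^{-1}\le C|b|^2,\qquad\Pr\big(|v|<|b|/2\big)\le e^{-|b|^2/4},$$
so the expectation is at most $C\exp(-c|b|^{1/5})$. Now average (20) over a Gaussian $b$ of variance at least $q$. Its density is at most $1/(\pi q)$, and $\mathrm E|b|^{-1}\le\sqrt{\pi/q}$. The average is therefore at most
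$$C\frac{b_*}{K\sqrt q}+C\frac{b_*^4}q\le CK^{-13/3}.$$

Apply this coupling to all entries of each $b_k$, conditionally independently. Define $b'_1=b_1$ and $b'_{k+1}=\mathsf U\operatorname{diag}(e^{j\vartheta_k})(b'_k+\tilde n_k)$. The channel from $b_1$ to $b'_K+n_K$ is (4), with $b_1=\sqrt q\,x$, followed by $\mathsf U$. Each step of the new recursion is an isometry, so the root-mean-square errors at most add:
$$\big(\mathrm E\|b_K-b'_K\|^2\big)^{1/2}\le C\sqrt L\,K\cdot K^{-13/6}.$$

Both outputs have law $\mathcal{CN}(0,(q+1)\mathsf I_L)$. Given $b_1$, both have Fisher information at most $J(n_K)=4LK$. By (14), applied in both directions, their conditional entropies differ by at most $CLK^{3/2-13/6}=CLK^{-2/3}$. ∎

## Appendix C: Contraction of Amplitude Perturbations

A uniform phase absorbs any earlier phase. The joint law of $(x,y)$ in (4) is therefore also produced by
$$r_0=|x|,\qquad r_{k+1}=|\mathsf U\Theta_kr_k|,\qquad y=\sqrt q\,\Theta_{K'}r_{K'}+z.\tag{21}$$
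Each $r_k$ has the law of $|x|$. We study how a small perturbation of $r_0$ propagates through (21).

### C.I. One Step

Fix an amplitude vector $r$ with positive entries and a perturbation $w\in\mathbb R^L$. Let $\Theta=\operatorname{diag}(e^{j\theta_l})$, with independent uniform angles. Put
$$a=\Theta r,\qquad v=\Theta w,\qquad b=\mathsf Ua,\qquad\Omega=\operatorname{diag}(b_l/|b_l|).$$
If the angles are perturbed as well, by $-u\in\mathbb R^L$, the first-order change of $|b|$ is
$$w'=\operatorname{Re}\big[\Omega^\dagger\mathsf U(v-ju\circ a)\big].\tag{22}$$

Let $\chi_l=\operatorname{Im}\big(b_l^*(\mathsf Uv)_l\big)$. For any real vector $u'$, adding $ju'\circ b$ to $\mathsf U(v-ju\circ a)$ leaves (22) unchanged. Since $\langle v,ju\circ a\rangle=0$, expanding the squared norm of that sum gives
$$\|w'\|^2\le\|w\|^2+2\sum_lu'_l\chi_l+\|\mathsf U(u\circ a)-u'\circ b\|^2.\tag{23}$$

Define
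$$s_l=1+\sum_m\frac{r_m}{(1+|l-m|)^2},\qquad T=\sum_l\frac{\chi_l^2}{s_l^2}.$$
The weights $s_l$ do not depend on $\theta$, and $|a_l|,|b_l|\le Cs_l$ by (17). We use two kinds of step.

* A *free step* has $u=0$. Taking $u'_l=-c\chi_l/s_l^2$ in (23), with $c$ small, gives $\|w'\|^2\le\|w\|^2-cT$.
* A *controlled step of strength $\eta$* has $u_l=-\eta\chi_l/s_l^2$. Take $u'=u$, and let $\mathsf U_0$ be the off-diagonal part of $\mathsf U$. The last vector in (23) is then $\mathsf U_0(u\circ a)-u\circ\mathsf U_0a$. By (17), $\|\mathsf U_0\|\le Cd$ and $|(\mathsf U_0a)_l|\le Cds_l$, so its squared norm is at most $Cd^2\eta^2T$. Hence $\|w'\|^2\le\|w\|^2-\eta T$ for $1\le\eta\le\eta_{\max}:=c/d^2$.

We take $d_0$ small enough that $\eta_{\max}\ge1$, and we assign strength $\eta=1$ to free steps. In both cases, $w\mapsto w'$ is a linear contraction for almost every $\theta$.

Expanding $\chi_l$ gives
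$$\chi_l=\sum_{m<m'}(r_mw_{m'}-r_{m'}w_m)\operatorname{Im}\big(\mathsf U_{lm}^*\mathsf U_{lm'}e^{j(\theta_{m'}-\theta_m)}\big).\tag{24}$$
The terms are orthogonal functions of $\theta$. Keeping only pairs that contain $l$ and using (17), we obtain
$$\begin{gathered}\mathrm E_\theta\big[\|w\|^2-\|w'\|^2\big]\ge c\eta d^2Q_r(w),\\ Q_r(w)=\sum_l\frac1{s_l^2}\sum_{|m-l|\le40}(r_lw_m-r_mw_l)^2.\end{gathered}\tag{25}$$

For a controlled step, $\operatorname{div}u=\sum_l\partial u_l/\partial\theta_l$ has mean zero. Comparing Fourier coefficients shows that $\mathrm E_\theta(\operatorname{div}u)^2\le\sum_l\mathrm E_\theta\|\nabla_\theta u_l\|^2$. By (24), $\mathrm E_\theta\|\nabla_\theta\chi_l\|^2=2\mathrm E_\theta\chi_l^2$. Since $s_l\ge1$,
$$\mathrm E_\theta(\operatorname{div}u)^2\le2\eta^2\mathrm E_\theta T\le2\eta\,\mathrm E_\theta\big[\|w\|^2-\|w'\|^2\big].\tag{26}$$

### C.II. An Inequality on Intervals

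For an integer $\ell$ with $400\le\ell\le L$, partition the samples into intervals $B$ with $\ell\le|B|<2\ell$. Let $\Pi_r$ be the orthogonal projection onto the complement of the span of the vectors $r\circ1_B$.

Let $r$ have the law of $|x|$, and let $\mathsf W$ be a random real $L\times L$ matrix with $\|\mathsf W\|\le1$. It may depend on $r$. We claim that
$$\mathrm E\|\Pi_r\mathsf W\|_F^2\le C\ell^2\,\mathrm EQ_r(\mathsf W)+CL\ell^{-2},\tag{27}$$
where $Q_r(\mathsf W)$ is the sum of $Q_r$ over the columns of $\mathsf W$.

Divide an interval $B$ into consecutive groups of 19 or 20 samples. Let $\hat r_i$ be the largest amplitude in group $i$, attained at $m_i$. Call $B$ *good* if
$$\sum_{l\in B}s_l^4+\sum_i\hat r_i^{-8}\le C\ell.$$
Since $\Pr(\hat r_i^2\le t)\le t^{19}$, the independent variables $\hat r_i^{-8}$ have bounded fourth moments. By Jensen's inequality, $\sum_{l\in B}s_l^4\le C\ell+C\sum_m\beta'_mr_m^4$, with deterministic weights satisfying $0\le\beta'_m\le C$ and $\sum_m\beta'_m\le C\ell$. Both sums of independent variables have mean $O(\ell)$ and fourth central moment $O(\ell^2)$. For a suitable $C$, the interval thus fails to be good with probability at most $C\ell^{-2}$. When it fails, its rows contribute at most $|B|$ to $\|\Pi_r\mathsf W\|_F^2$.

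Now let $B$ be good and let $w$ be a column of $\mathsf W$. Put $t_i=w_{m_i}/\hat r_i$, and let $Q_i$ be the term $l=m_i$ of $Q_r(w)$. Then
$$\sum_{m\in\text{group }i}(w_m-t_ir_m)^2\le\frac{s_{m_i}^2}{\hat r_i^2}Q_i\le C\ell Q_i,\qquad(t_{i+1}-t_i)^2\le\frac{s_{m_i}^2}{\hat r_i^2\hat r_{i+1}^2}Q_i.$$
The coefficients in the second inequality sum to at most $C\ell$. By the Cauchy–Schwarz inequality, $\max_i(t_i-t_1)^2\le C\ell\sum_iQ_i$. Also, $\sum_{m\in B}r_m^2\le C\ell$. Hence
$$\sum_{m\in B}(w_m-t_1r_m)^2\le C\ell^2\sum_iQ_i.$$
Summing over intervals and columns proves (27).

### C.III. Many Steps

Start from $\mathsf W_0=\mathsf I_L$, and apply a prescribed sequence of free or controlled steps to each column along the trajectory (21). The choice of steps affects the resulting matrices $\mathsf W_k$, but not the trajectory. Put $\phi_k=\mathrm E\|\mathsf W_k\|_F^2/L$. This sequence is nonincreasing, and $\phi_0=1$.

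The matrix $\Theta_k$ is independent of $(r_k,\mathsf W_k)$. If step $k$ has strength $\eta$, then (25) and (27) give
$$\frac1L\mathrm E\|\Pi_{r_k}\mathsf W_k\|_F^2\le\frac{C\ell^2}{\eta d^2}(\phi_k-\phi_{k+1})+\frac C{\ell^2}.\tag{28}$$
The projection $\mathsf I-\Pi_{r_k}$ has rank at most $L/\ell$, so the left side is at least $\phi_k-1/\ell$.

Choose $\ell=\lceil C/\phi_k\rceil$ with $C$ large, which is allowed unless $\phi_k=O(1/L)$. This gives $\phi_k-\phi_{k+1}\ge c\eta d^2\phi_k^3$, and hence $\phi_{k+1}^{-2}\ge\phi_k^{-2}+c\eta d^2$. After $m\le K$ consecutive steps of strength $\eta$, we therefore have
$$\phi_{k+m}\le C(\eta d^2m)^{-1/2}.\tag{29}$$
The case $\phi_k=O(1/L)$ is included, because $\eta d^2m\le CK\le CL$.

## Appendix D: Proof of Lemma 2

Let $f(y|x)$ be the transition density of (4). Define
$$\mathcal J(q)=\frac1L\mathrm E\|\nabla_x\log f(y|x)\|^2,$$
where the gradient is taken in the $2L$ real coordinates.

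Given $\tilde y$, the input has the law of $\sqrt\rho\,\mathsf M^\dagger\tilde y+\sqrt{1-\rho}\,z'$, with $z'$ an independent standard complex Gaussian vector. This is an Ornstein–Uhlenbeck flow at time $t$, where $e^{-2t}=\rho$. De Bruijn's identity [13, Prop. 5.2.2] gives $\mathrm dG_L/\mathrm dt=-\mathcal J/2$. Equivalently,
$$G_L(q)=\int_0^q\frac{\mathcal J(p)}{4p(1+p)}\,\mathrm dp.\tag{30}$$

To bound $\mathcal J$, take a bounded test function $F$ and put
$$F_k(a)=\mathrm EF\big(\sqrt q\,\Theta_{K'}\mathsf U\cdots\mathsf U\Theta_ka+z\big).$$
This function is smooth and depends only on $|a|$. In the notation of Appendix C.I, integration by parts in $\theta$ gives
$$\mathrm E_\theta\big\langle\nabla F_{k+1}(b),j\mathsf U(u\circ a)\big\rangle=-\mathrm E_\theta\big[F_{k+1}(b)\operatorname{div}u\big].$$
Since $F_k(r)=\mathrm E_\theta F_{k+1}(b)$, it follows that
$$\partial_wF_k(r)=\mathrm E_\theta\big[\partial_{w'}F_{k+1}(|b|)-F_{k+1}(b)\operatorname{div}u\big].$$
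Iterate this identity, writing $w_k$ and $u_k$ for the perturbation and the control at step $k$. A final integration by parts in $z$ yields
$$\partial_{w_0}F_0(r_0)=\mathrm E[F(y)\,\Xi\mid r_0],\qquad\Xi=2\sqrt q\,\langle z,\Theta_{K'}w_{K'}\rangle-\sum_k\operatorname{div}u_k.$$

The score in the radial direction $w_0$ is therefore $\mathrm E[\Xi\mid x,y]$. The score in a phase direction is zero. The terms of $\Xi$ are martingale differences, so their second moments add. Sum over the $L$ radial coordinate directions. If the first $k_0$ steps are free and the others are controlled with strength $\eta$, the bound (26) telescopes and gives
$$\mathcal J(q)\le2q\,\phi_{K'}+2\eta\,(\phi_{k_0}-\phi_{K'}).\tag{31}$$

Taking $k_0=K'$ and using (29) and (30) proves (7).

For (8), take $k_0=\lfloor K'/2\rfloor$ and put $\mu=\min\{1,\tau^{-1/2}\}=(q_*\tau)^{-1/2}$. By (29) and (31),
$$\mathcal J(p)\le Cp(\eta\tau)^{-1/2}+C\eta\mu.$$
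For $p\ge q_*$, choose $\eta=\min\{\eta_{\max},\,q_*^{1/3}p^{2/3}\}$. Since $\eta_{\max}\tau\ge cK$,
$$\mathcal J(p)\le Cp\big[\mu(q_*/p)^{1/3}+K^{-1/2}\big].$$
Inserting this in (30) and integrating from $q_0$ to $q$ proves (8). ∎

## Appendix E: Proof of Lemma 3

Use the partition of Appendix C.II, which has $N\le L/\ell$ intervals. Define the normalized energies
$$\xi_B=\frac{\|x_B\|^2-|B|}{\sqrt{|B|}},\qquad\xi'_B=\frac{\|\tilde y_B\|^2-|B|}{\sqrt{|B|}}.$$
Let $\mathsf H$ have the columns $1_B/\sqrt{|B|}$, and let $\mathsf S=\mathsf H^T\Lambda^{K'}\mathsf H$. We prove below that
$$0\le I(x;y)-I(\xi;\xi')\le C_qL\big(\ell^2\tau^{-3/2}+\ell^{-2}\big),\tag{32}$$
$$\big|I(\xi;\xi')+\tfrac12\log\det(\mathsf I-\rho^2\mathsf S^2)\big|\le C_qL\ell^{-3/2},\tag{33}$$
$$\big|\log\det(\mathsf I-\rho^2\mathsf S^2)-\log\det(\mathsf I-\rho^2\Lambda^{2K'})\big|\le C_qL\ell^2\tau^{-3/2}.\tag{34}$$

Take $\ell=\lceil\tau^{3/7}\rceil$. Every limit point of $G_L(q)$ is then within $C_q\tau^{-9/14}$ of
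$$-\frac1{4\pi}\int_{-\pi}^\pi\log\big(1-\rho^2\lambda(\omega)^{2K'}\big)\,\mathrm d\omega.$$
Substitute $\omega=t/\sqrt\tau$ and note that $K'/K\to1$. By (18), (19), and dominated convergence, $\sqrt\tau$ times this expression tends to
$$-\frac1{4\pi}\int_{\mathbb R}\log\big(1-\rho^2e^{-t^2}\big)\,\mathrm dt=\frac1{4\pi}\sum_{i\ge1}\frac{\rho^{2i}}i\sqrt{\frac\pi i}=\frac{\mathrm{Li}_{3/2}(\rho^2)}{4\sqrt\pi}.$$
This proves (9).

### E.I. Proof of (32)

The left inequality is data processing. The chain rule and the input–output symmetry give
$$I(x;y)\le I(\xi;\xi')+I(x;y\mid\xi)+I(x;y\mid\xi')=I(\xi;\xi')+2I(x;y\mid\xi).$$
Use the representation (21), and let $\Theta$ denote all its phases. They are independent of $x$, so
$$I(x;y\mid\xi)\le I(x;y\mid\xi,\Theta)\le q\,\mathrm E\big\|r_{K'}-\mathrm E[r_{K'}\mid\xi,\Theta]\big\|^2.$$

Given $\Theta$, the map $r_0\mapsto r_{K'}$ is 1-Lipschitz. Its Jacobian is $\mathsf W_{K'}$, with all steps free. Given $\xi$, the input is uniform on a product of spheres, with Poincaré constants $\|x_B\|^2/(2|B|-1)$. The gradient along these spheres has squared norm $\|\mathsf W_{K'}\Pi_{r_0}\|_F^2$, to which each interval contributes at most $|B|$. The ratio $\|x_B\|^2/|B|$ has an exponentially small tail above $2$. The tensorized Poincaré inequality therefore gives
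$$I(x;y\mid\xi)\le Cq\big(\mathrm E\|\mathsf W_{K'}\Pi_{r_0}\|_F^2+L\ell^{-2}\big).\tag{35}$$

For $k\le K'$, contraction gives $\|\mathsf W_{K'}\Pi_{r_0}\|_F\le\|\mathsf W_k\Pi_{r_0}\|_F$. We move the projection to the other side by reversing time. Write $\mathsf U\Theta_ir_i=\Omega_ir_{i+1}$. Since $\mathsf U$ is symmetric and unitary,
$$\mathsf U\Omega_i^*r_{i+1}=\Theta_i^*r_i.$$
The Jacobian of this reversed step is $\operatorname{Re}(\Theta_i\mathsf U\Omega_i^*)$, the transpose of the forward Jacobian.

Because $\mathsf U$ preserves the Gaussian law, $(r_{i+1},\Omega_i)$ has the law of $(r_i,\Theta_i)$. By induction, $\Omega_0,\dots,\Omega_{k-1}$ are independent uniform phase matrices, independent of $r_k$. The reversed chain is thus another copy of (21), and $(\mathsf W_k^T,r_0)$ has the law of $(\mathsf W_k,r_k)$. In particular,
$$\mathrm E\|\mathsf W_k\Pi_{r_0}\|_F^2=\mathrm E\|\Pi_{r_k}\mathsf W_k\|_F^2.$$

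By (29), some $k$ with $\lfloor K'/2\rfloor\le k<K'$ satisfies $\phi_k-\phi_{k+1}\le C\tau^{-1/2}/K$. Using this $k$ in (28), and the result in (35), proves (32).

### E.II. Proof of (33)

By (5), the vector $V=(\xi,\xi')$ has covariance
$$\Sigma=\begin{pmatrix}\mathsf I&\rho\mathsf S\\\rho\mathsf S&\mathsf I\end{pmatrix},\qquad(1-\rho)\mathsf I\preceq\Sigma\preceq2\mathsf I.$$
Let $V_G\sim\mathcal N(0,\Sigma)$. The entropy deficit $h(V_G)-h(V)$ is a relative entropy, so it bounds the corresponding deficit of each of $\xi$ and $\xi'$. Consequently it also bounds the left side of (33). By (14) and (15), it suffices to show that $J(V)\le C_qN$ and to find a matrix $\mathsf T$ as in (15) with $\mathrm E\|\mathsf T-\Sigma\|_F^2\le CN/\ell$.

*Fisher information.* Given $(x,\mathsf M)$, the energies $\|\tilde y_B\|^2$ are independent. Each is $1-\rho$ times a Gamma variable of shape $|B|-1$, plus an independent term. That Gamma law has Fisher information $1/(|B|-3)$. By convexity, the coordinates $\xi'$ contribute at most $C_qN$ to $J(V)$. By the input–output symmetry, so do the coordinates $\xi$.

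*The matrix $\mathsf T$.* Let $g=(x,z)$. Given $\mathsf M$, each coordinate of $V$ has the form
$$V_i=\frac{g^\dagger\mathsf P_ig-\ell_i}{\sqrt{\ell_i}},$$
where $\mathsf P_i$ is an orthogonal projection of rank $\ell_i\ge\ell$, and $\sum_i\mathsf P_i\preceq2\mathsf I$. Gaussian integration by parts shows that we may take
$$\mathsf T_{ik}=\frac{\operatorname{Re}(g^\dagger\mathsf P_i\mathsf P_kg)}{\sqrt{\ell_i\ell_k}}.$$
Its conditional mean is $\operatorname{Cov}(V\mid\mathsf M)$, and
$$\sum_{i,k}\operatorname{Var}(\mathsf T_{ik}\mid\mathsf M)\le\sum_{i,k}\frac{\operatorname{Tr}(\mathsf P_i\mathsf P_k)}{\ell_i\ell_k}\le\frac{4N}\ell.$$

The only random entries of $\operatorname{Cov}(V\mid\mathsf M)$ are $\rho\,m_{BB'}/\sqrt{|B||B'|}$, where
$$m_{BB'}=\sum_{l\in B,\ m\in B'}|\mathsf M_{lm}|^2.$$
It remains to show that $\sum_{B'}\operatorname{Var}(m_{BB'})\le|B|$, which adds at most $2N/\ell$ to $\mathrm E\|\mathsf T-\Sigma\|_F^2$.

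Fix $B$ and put $f_k=\Lambda^{K'-k}1_B$. Define
$$\mathsf Y_0^{B'}=\operatorname{diag}(1_{B'}),\qquad\mathsf Y_{k+1}^{B'}=\mathsf U\Theta_k\mathsf Y_k^{B'}\Theta_k^\dagger\mathsf U^\dagger.$$
The matrix $\mathsf A=\mathsf U^\dagger\operatorname{diag}(f_{k+1})\mathsf U$ has diagonal $f_k$. Hence $\operatorname{Tr}\big(\operatorname{diag}(f_k)\mathsf Y_k^{B'}\big)$ is a martingale that ends at $m_{BB'}$. Its increment at step $k$ has conditional variance
$$\sum_{l\ne m}|\mathsf A_{lm}|^2\,\big|(\mathsf Y_k^{B'})_{lm}\big|^2.$$
The matrices $\mathsf Y_k^{B'}$ are positive semidefinite and sum to $\mathsf I$, so $\sum_{B'}|(\mathsf Y_k^{B'})_{lm}|^2\le1$. The sum of the conditional variances over $B'$ is therefore at most
$$\sum_{l\ne m}|\mathsf A_{lm}|^2=\|f_{k+1}\|^2-\|f_k\|^2.$$
Summing over $k$ gives at most $\|1_B\|^2=|B|$.

### E.III. Proof of (34)

The ordered singular values of $\mathsf S$, padded with zeros, are at most those of $\Lambda^{K'}$. The function $t\mapsto\log(1-\rho^2t)$ is Lipschitz on $[0,1]$. The left side of (34) is thus at most
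$$C_q\big(\|\Lambda^{K'}\|_F^2-\|\mathsf S\|_F^2\big)\le2C_q\big\|(\mathsf I-\mathsf H\mathsf H^T)\Lambda^{K'}\big\|_F^2.$$
For every real vector $f$, the Cauchy–Schwarz inequality on each interval gives $\|(\mathsf I-\mathsf H\mathsf H^T)f\|^2\le C\ell^2\sum_l(f_{l+1}-f_l)^2$. Apply this to the columns of $\Lambda^{K'}$ and use (18). Summing over the discrete Fourier frequencies,
$$\big\|(\mathsf I-\mathsf H\mathsf H^T)\Lambda^{K'}\big\|_F^2\le C\ell^2\sum_\omega\omega^2e^{-c\tau\omega^2}\le CL\ell^2\tau^{-3/2}.$$
This completes the proof of Lemma 3. ∎
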